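# A Direct Proof of the Error Bound for Point-Based Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-Based Value Iteration (PBVI) approximates the value function of a partially observable Markov decision process by keeping one vector for each point of a finite belief set. Pineau, Gordon and Thrun showed that its error is at most $(R_{\max}-R_{\min})\delta_B/(1-\gamma)^2$ at every horizon, where $\delta_B$ is the largest distance from a belief to the set. This paper proves their theorem, with the same constant, by an induction whose step is a chain of four inequalities. The proof compares the optimal vector at a given belief directly with the best vector PBVI has at the nearest sampled belief. It needs no one-step error lemma, no Lipschitz lemma and no contraction theorem.

## 1. Introduction

Exact planning in a partially observable Markov decision process (POMDP) represents the value function by a set of vectors that grows very quickly with the horizon (Smallwood & Sondik, 1973). PBVI stops this growth by keeping only the vectors that are best at some point of a belief set $B$. Its main guarantee is Theorem 3.1 of Pineau, Gordon and Thrun (2006), which bounds the loss in terms of how densely $B$ samples the belief simplex.

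The proofs of such bounds known to us work with value functions. They first establish properties of those functions and of the backup operator, and then combine them by the triangle inequality. This paper follows a single difference of two vectors instead. Moving from a belief to the nearest point of $B$ changes the value of this difference only slightly. At that point the immediate rewards cancel, leaving the discounted error of the previous horizon.

The argument has three useful properties:

- **Full strength.** It covers every belief set, horizon and tie-breaking rule, with the original constant.
- **No auxiliary results.** It starts from the definition of a backup and cites nothing.
- **Locality.** It uses the previous error only at successors of points in $B$. The same four lines therefore give a bound that can be computed from finitely many distances.

Section 2 sets up the two kinds of backup, and Section 3 contains the whole proof. Section 4 treats reachable beliefs and gives an example, neither of which is needed for the theorem. Section 5 compares the proof with earlier ones and credits the ideas it takes from them.

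## 2. Review of Exact and Point-Based Backups

Everything in this section is standard.

### 2.1 Basic Terminology

A POMDP has finite sets of states $S$, actions $A$ and observations $Z$. It has transition probabilities $T(s,a,s')$, observation probabilities $O(s',a,z)$, rewards $R(s,a)\in[R_{\min},R_{\max}]$ and a discount factor $0\le\gamma<1$.

Beliefs are row vectors in the probability simplex $\Delta$ over $S$. Value vectors are columns, so $b\alpha$ is the value of $\alpha$ at $b$. Write

$$r_a(s)=R(s,a),\qquad M_{az}(s,s')=T(s,a,s')\,O(s',a,z),\qquad K=\frac{R_{\max}-R_{\min}}{1-\gamma}.$$

The matrices $M_{az}$ are nonnegative, and $\sum_{z,s'}M_{az}(s,s')=1$ for all $s$ and $a$. For a belief $b$ and an action $a$, the row vectors $bM_{az}$, $z\in Z$, therefore have total mass one. The nonzero ones, rescaled to be beliefs, are the *successors* of $b$ under $a$.

### 2.2 Exact Value Backup

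The exact backup of a finite set of vectors $\Gamma$ is

$$G(\Gamma)=\Big\{\,r_a+\gamma\sum_{z}M_{az}\alpha_z\;:\;a\in A,\ \alpha_z\in\Gamma\text{ for each }z\,\Big\}.\tag{1}$$

Starting from a finite nonempty set $\Gamma^*_0=\Gamma_0$, let $\Gamma^*_t=G(\Gamma^*_{t-1})$ and $V^*_t(y)=\max_{\alpha\in\Gamma^*_t}y\alpha$.

Here $y$ may be any nonnegative row vector, and $V^*_t(\lambda y)=\lambda V^*_t(y)$ for $\lambda\ge0$. For any function $f$ with this scaling property, $\sum_z f(bM_{az})$ is the average of $f$ over the successors of $b$ under $a$, weighted by their probabilities.

The vectors $\alpha_z$ in (1) are chosen independently, so

$$V^*_t(b)=\max_a\Big[\,br_a+\gamma\sum_z V^*_{t-1}(bM_{az})\Big].$$

This is Bellman's recursion, and $V^*_t$ is the usual optimal value function at horizon $t$.

### 2.3 Point-Based Value Backup

Fix a finite nonempty set $B\subseteq\Delta$, and let

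$$\delta_B=\max_{x\in\Delta}\min_{b\in B}\|x-b\|_1 .$$

PBVI starts from $\Gamma^B_0=\Gamma_0$. It forms $\Gamma^B_t$ by keeping, for each $b\in B$, one vector of $G(\Gamma^B_{t-1})$ with the largest value at $b$. Its value function is $V^B_t(y)=\max_{\beta\in\Gamma^B_t}y\beta$. The same independence gives

$$V^B_t(b)=\max_a\Big[\,br_a+\gamma\sum_z V^B_{t-1}(bM_{az})\Big]\qquad\text{for } b\in B.\tag{2}$$

We assume that all entries of the vectors in $\Gamma_0$ lie in one interval of length $K$. This holds for a constant vector such as $R_{\min}/(1-\gamma)$, for the set $\{r_a:a\in A\}$, and for the output of an earlier round of PBVI started in either way.

The original proof also relies on a common start (when it sums its series) and on bounded entries (in the last step of its lemma). Some bound on the entries is necessary. Take zero rewards, two states that never change, one action and one observation, with $\Gamma_0=\{(1,0)^\top,(0,1)^\top\}$ and $B=\{(1,0)\}$. The bound would be zero, but the error after one backup is $\gamma$.

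## 3. The Error Bound

**Theorem 3.1** (Pineau, Gordon & Thrun, 2006). *Every belief set $B$ and every horizon $t\ge0$ satisfy*

$$\|V^B_t-V^*_t\|_\infty\le\frac{(R_{\max}-R_{\min})\,\delta_B}{(1-\gamma)^2},$$

*where the norm is the maximum over $\Delta$.*

**Proof:** Put $e_t=V^*_t-V^B_t$ and $c=K\delta_B/(1-\gamma)$. PBVI only discards vectors, so $\Gamma^B_t\subseteq\Gamma^*_t$ and $e_t\ge0$.

For each $t$, all entries of the vectors in $\Gamma^*_t$ lie in one interval of length $K$. Indeed, by (1) each new entry is a reward plus $\gamma$ times an average of old entries, and $(R_{\max}-R_{\min})+\gamma K=K$.

We show by induction that $e_t\le c$ on $\Delta$, starting from $e_0=0$. Given $x\in\Delta$, let $b$ be a nearest point of $B$. Choose

$$\alpha=r_a+\gamma\sum_zM_{az}\alpha_z\in\Gamma^*_t\ \text{ best at }x,\qquad\qquad\beta\in\Gamma^B_t\ \text{ best at }b.$$

Then

$$
\begin{array}{rcll}
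e_t(x)&\le&x(\alpha-\beta)&\quad\text{since }x\beta\le V^B_t(x)\\[1ex]
&\le&b(\alpha-\beta)+K\delta_B&\quad\text{since }\|x-b\|_1\le\delta_B\text{ and }\|\alpha-\beta\|_\infty\le K\\[1ex]
&\le&\gamma\sum_z e_{t-1}(bM_{az})+K\delta_B&\quad\text{since the rewards cancel}\\[1ex]
&\le&\gamma c+K\delta_B\;=\;c&\quad\text{since the sum is an average of }e_{t-1}\text{ over beliefs.}
\end{array}
$$

In the third line, $b\alpha\le br_a+\gamma\sum_zV^*_{t-1}(bM_{az})$ because each $\alpha_z$ lies in $\Gamma^*_{t-1}$, while $b\beta\ge br_a+\gamma\sum_zV^B_{t-1}(bM_{az})$ by (2). $\qquad\blacksquare$

## 4. Belief Set Coverage

A practical belief set rarely covers the whole simplex. This section shows how much coverage the proof uses, and then how close the bound is to the worst case.

### 4.1 The Envelope

Following Pineau et al. (2006), call the finite set $\bar B$ of successors of points in $B$ the *envelope*. Define

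$$d(x)=\min_{b\in B}\|x-b\|_1,\qquad\bar\delta=\max_{y\in\bar B}d(y).$$

Both quantities are at most $\delta_B$, and $\bar\delta$ can be found from at most $|A||Z||B|^2$ distances.

**Theorem 4.1.** *For every belief $x$ and every horizon $t\ge0$,*

$$0\le V^*_t(x)-V^B_t(x)\le K\,d(x)+\frac{\gamma K\bar\delta}{1-\gamma}.$$

**Proof:** We know that $e_t\ge0$ and $e_0=0$. The claim at horizon $t-1$ gives $e_{t-1}\le K\bar\delta/(1-\gamma)$ on $\bar B$. The first three lines of the chain in Section 3 hold with $d(x)$ in place of $\delta_B$, and the sum in the third line averages $e_{t-1}$ over points of $\bar B$. This gives the claim at horizon $t$. $\qquad\blacksquare$

### 4.2 Reachable Beliefs

Pineau et al. (2006) remark that $\Delta$ can be replaced, both in the norm and in $\delta_B$, by the set $\bar\Delta$ of beliefs reachable from an initial belief. If $B\subseteq\bar\Delta$, as in all their reachability-based selection rules, then $\bar B\subseteq\bar\Delta$ and the remark follows from Theorem 4.1.

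If $B$ contains unreachable points, the remark follows by taking the two main steps in their original order, at the cost of a third vector. For $x\in\bar\Delta$, choose $b,\alpha,a,\beta$ as in Section 3, and let $\beta'$ be best at $x$ in $G(\Gamma^B_{t-1})\subseteq\Gamma^*_t$. Cancelling rewards at $x$ gives

$$x(\alpha-\beta')\le\gamma\sum_ze_{t-1}(xM_{az}).$$

Since $b\beta'\le b\beta$, we also have $x(\beta'-\beta)\le Kd(x)$. Adding these bounds gives $e_t(x)\le\gamma\sup_{\bar\Delta}e_{t-1}+K\sup_{\bar\Delta}d$, and the induction closes as before.

### 4.3 A Two-State Example

Theorem 3.1 cannot be improved by more than a factor of two, for any $\gamma$.

Take two states, one observation and two actions. The action *hold* leaves the state unchanged, paying $0$ in state 1 and $1$ in state 2. The action *sell* pays $\rho\in(0,1)$ and moves to state 1. Here $K=1/(1-\gamma)$.

Fix an integer $N\ge K/2$ and take $\rho<K/(2N)$. Let $B$ consist of the beliefs with

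$$b(2)\in\Big\{\tfrac1{2N},\tfrac3{2N},\dots,\tfrac{2N-1}{2N}\Big\},$$

so that $\delta_B=1/N$. Start from $\Gamma_0=\{(0,K)^\top\}$.

The set $G(\Gamma_0)$ consists of $(0,K)^\top$ and $(\rho,\rho)^\top$, and the first vector is strictly better at every point of $B$. Hence $\Gamma^B_t=\Gamma_0$ for all $t$, and PBVI gives the belief $(1,0)$ the value $0$. Selling at every step earns $\rho(1-\gamma^t)/(1-\gamma)$. As $t\to\infty$ and $\rho\to K/(2N)$, this tends to half the bound of Theorem 3.1.

## 5. A Review of Earlier Proofs

We know of two earlier routes to bounds of this kind. Both need a bound on the entries of the vectors, as ours does.

### 5.1 The Operator Route

Pineau et al. (2003, 2006) insert the function $HV^B_{t-1}$ between $V^B_t$ and $V^*_t$, where $H$ is the exact backup operator. A lemma bounds the distance from this function to $V^B_t$. The contraction property of $H$ bounds its distance to $V^*_t$. The triangle inequality and a geometric series finish the argument. In the 2006 paper this takes two derivations of seven lines each, with contraction quoted as known. Smith and Simmons (2005) follow the same plan in a weighted norm, and Lesser and Oishi (2014) follow it for hybrid systems.

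The second line of our chain takes from that lemma the idea of applying Hölder's inequality to a difference of two vectors. The lemma compares two candidates from the same backup, so it measures the loss of one step, which must then be propagated separately. We take one of the two vectors from the exact solution, so the same estimate applies to the accumulated error.

### 5.2 The Lipschitz Route

Hsu, Lee and Rong (2007) analyze point-based planning through the Lipschitz continuity of value functions. Bai, Hsu, Lee and Ngo (2010) and Lim, Hsu and Lee (2011) use this approach for Monte Carlo backups. Applied to PBVI, it splits the error at $x$ into three terms: the change in the optimal value from $x$ to $b$, the error at $b$, and the change in the approximate value from $b$ back to $x$. A Lipschitz lemma bounds the outer terms, and contraction gives a recurrence for the largest error on $B$.

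This is the closest earlier argument, and the idea of moving to $B$ before backing up belongs to it. Hsu et al. also showed that it suffices to cover the beliefs reachable under an optimal policy. Theorem 4.1 is a variant of that observation.

### 5.3 Comparative Analysis

The table lists what each route needs beyond the definitions and the bound on entries.

| | Operator route | Lipschitz route | Section 3 |
|---|---|---|---|
| Auxiliary results | One-step lemma; contraction | Lipschitz lemma, used twice; contraction | None |
| Intermediate object | $HV^B_{t-1}$ on all of $\Delta$ | Largest error on $B$ | The vector $\alpha-\beta$ |
| Splitting of the error | Two terms, bounded separately | Three terms, bounded separately | One chain |
| Form of the estimates | Two-sided | Two-sided | One-sided |

Cancelling the reward of a common action is the central step in the classical proof of contraction (Blackwell, 1965; see also Lemma 1 in the supplement to Lim et al., 2011). Section 3 carries out that step explicitly, for one action at one point and in one direction.

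## 6. Discussion

This paper has proved the PBVI error bound directly from the definition of a backup.

**A shorter argument.** Pairing the exact vector at $x$ with the retained vector at $b$ reduces the induction step to four inequalities. We know of no earlier proof with as few intermediate statements.

**Extent of the contribution.** The theorem is due to Pineau, Gordon and Thrun, and each inequality in our chain has a precedent named in Section 5. The contribution is the direct comparison that makes the surrounding lemmas unnecessary, and we claim no new technique beyond it. The earlier proofs were already short, so the saving is modest, particularly over the Lipschitz route.

**The two factors of $1/(1-\gamma)$.** One factor comes from the size of $\alpha-\beta$, and the other from the equation $c=\gamma c+K\delta_B$. The example in Section 4.3 shows that no proof can remove either.
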